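# Minimizing small buffered probabilities of exceedance by progressive hedging with self-adjusting penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rockafellar and Uryasev showed that buffered probability of exceedance can be minimized in convex multistage stochastic programming, over finitely many scenarios, by the progressive hedging algorithm. Their convergence theorem gives no rate, although the probabilities of interest are often tiny. Here each scenario gets its own penalty parameter, which is raised whenever the multiplier for that scenario outgrows it. Convergence to a particular solution is retained for nondegenerate, level-bounded problems that possess multipliers, and a bound on the *relative* error is gained. With bounded constraint sets, Lipschitz costs and Lipschitz relatively complete recourse, the averaged iterates yield a feasible policy within a factor $1+\varepsilon$ of optimal in $O(\varepsilon^{-1}c\log(2c/p))$ iterations. In this bound $p>0$ is a lower estimate of the optimal probability, and $c\ge1$ bounds the product of a Lipschitz constant with a cap on the optimal scaling variable. No multipliers need exist, and neither the number of scenarios nor the dimension enters. On a two-scenario example with $c$ fixed, the original algorithm started at the origin needs at least order $p^{-1/2}$ iterations, whatever its parameter. In high dimension the new bound is optimal, up to the logarithm, among scenario decomposition methods of linear-span type.

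**Keywords** Convex stochastic programming · Buffered probability of exceedance · Rare events · Progressive hedging algorithm · Adaptive penalty parameters · Iteration complexity

**Mathematics Subject Classification** 90C15 · 90C25

## 1 Introduction

Requirements of reliability commonly ask that a loss $X$ should exceed a threshold $\tau$ only with very small probability. That probability makes an awkward objective, since it need be neither convex nor continuous in the decisions behind $X$. A conservative replacement is the *buffered probability of exceedance* (bPOE), introduced for $\tau=0$ in [15] and developed in general in [10,12]. It is the probability of the upper tail of $X$ that has mean $\tau$. For $X$ with finitely many values, and in terms of conditional value-at-risk [16],

$$
\mathrm{bPOE}_\tau(X)=\begin{cases}0&\text{if }\max X\le\tau,\\ \text{the } b\in(0,1)\text{ with }\mathrm{CVaR}_{1-b}(X)=\tau&\text{if }EX<\tau<\max X,\\ 1&\text{otherwise.}\end{cases}\tag{1.1}
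$$

Rockafellar and Uryasev [17] brought this objective within reach of the progressive hedging algorithm (PHA) of [18], as had been done for CVaR in [14]. They adjoined a scaling variable $\lambda$ to the first-stage decision and replaced the policy $x$ by $y=\lambda x$, obtaining a convex problem with an expectation as objective. Their main result [17, Theorem 2] asserts, under nondegeneracy and level-boundedness assumptions, that the PHA iterates converge to a pair $(\lambda,y)$ for which $y/\lambda$ minimizes bPOE.

That theorem leaves open how long one has to wait. If the optimal value $\beta$ is $10^{-6}$, an absolute error of $10^{-3}$ is worthless, so the error should be measured relative to $\beta$. (The same standard is adopted for sampling methods in [7].) A single penalty parameter is then pulled in two directions. It has to be large for the few scenarios in the tail to build up their multipliers. It has to be small for those scenarios to move a decision against the inertia of all the others.

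Our aim is to remove this conflict while keeping the decomposition. We let the penalty depend on the scenario, raise it in proportion to the multiplier, and average the scenario solutions with the penalties as weights. The subproblems are those of [17] with a bound placed on $(\lambda,y)$.

The modified algorithm still converges to a particular solution when the problem is nondegenerate, is level-bounded and has multipliers (Theorem 2). Our principal result, Theorem 3, concerns bounded problems with Lipschitz costs in which feasibility can be restored with a Lipschitz estimate. It shows that the averaged iterates reach relative accuracy $\varepsilon$ within

$$
A+\frac{A+2}{\varepsilon}\ \text{ iterations (rounded up)},\qquad A=6\Lambda G\log\Big(1+\frac{4\Lambda G}{p}\Big).\tag{1.2}
$$

Here $G$ is a Lipschitz constant, $\Lambda$ is a bound on an optimal $\lambda$, and $p\in(0,\beta]$ is a parameter. With $\Lambda G$ fixed and $p$ comparable to $\beta$, the count is logarithmic in $1/\beta$. The algorithm of [17], started at the origin, can need order $\beta^{-1/2}$ iterations for every choice of its parameter (Theorem 4). The factor $\Lambda/\varepsilon$ can't be avoided by decomposition methods of linear-span type (Theorem 5).

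Penalty adjustment has a long history. Practical rules for PHA are found in [21,24]. Convergence of the alternating direction method of multipliers (ADMM) under summable changes of penalty was proved in [3], and separate penalties with weighted averaging appear in [23]. A ratio of dual to primal norms serves as a scalar penalty in [9]. The recent variable-metric PHA of [25] converges globally, and locally at a linear rate under metric subregularity. Its metrics have to preserve the nonanticipativity subspace, which in one stage forces the same metric on all scenarios. These works don't provide an estimate like (1.2).

Our basic inequality is the familiar one behind the ergodic rate of ADMM [4], whose behavior without multipliers is studied in [19]. Two other ideas are borrowed. Weighting a primal quadratic by the size of the dual variable is due to Sherman [20], who obtained logarithmic dependence on dimension that way for bilinear games over a box and a simplex; see also [6]. Governing a step size by a running maximum, at the price of a logarithm, comes from [5].

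The closest complexity results are for problems in which one decision vector is shared by all scenarios and a risk measure is prescribed. For two-stage problems with $S$ scenarios, Zhang, Ahmed and Lan [26] reach absolute accuracy $\varepsilon$ in $O(\sqrt{\log S}/\varepsilon)$ iterations. Lan and Zhang [8] eliminate the logarithm by solving a central minimax problem in each round. Adaptive reweighting for CVaR is also pursued in [2]. We don't improve on [8,26] in their setting. The advance here is a relative-error bound for bPOE, whose tail level is itself unknown, with any number of stages and with the scenarios coordinated only by conditional expectations.

Section 2 recalls the framework of PHA and analyzes the penalty rule for a general expectation. Section 3 applies it to bPOE, and Sect. 4 has the lower bounds. Subproblems are assumed to be solved exactly throughout, and no numerical experiments are reported.

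## 2 Background in progressive hedging and a rule for the penalties

Let $\Xi$ be a finite set of scenarios $\xi=(\xi_1,\dots,\xi_N)$ with probabilities $\pi(\xi)>0$, the least of which is $\pi_{\min}$. A *policy* is a function $z=(z_1,\dots,z_N)$ from $\Xi$ to $\mathbb R^{n_1}\times\cdots\times\mathbb R^{n_N}$. The policies form a space $\mathcal L$ with inner product $\langle z,w\rangle=E[z\cdot w]$. The Euclidean norm $|\cdot|$ and other operations on policies are understood scenario by scenario. With $E_k$ denoting conditional expectation given $\xi_1,\dots,\xi_{k-1}$, the nonanticipativity subspace and its orthogonal complement are

$$
\mathcal N=\{z\in\mathcal L\mid E_kz_k=z_k\ \forall k\},\qquad \mathcal M=\{w\in\mathcal L\mid E_kw_k=0\ \forall k\}.\tag{2.1}
$$

Given lower semicontinuous proper convex functions $\varphi(\cdot,\xi)$, consider the problem

$$
\text{minimize }\ \Phi(z)=E[\varphi(z(\xi),\xi)]\ \text{ over } z\in\mathcal N.\tag{2.2}
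$$

We call $(z^*,w^*)\in\mathcal N\times\mathcal M$ a *saddle pair* if

$$
-w^*(\xi)\in\partial\varphi(z^*(\xi),\xi)\quad\text{for all }\xi.\tag{2.3}
$$

This means that $z^*$ minimizes $\Phi+\langle w^*,\cdot\rangle$ on $\mathcal L$. Then $z^*$ solves (2.2), and $w^*$ forms a saddle pair with every solution. In this section we suppose that $\Phi$ is finite somewhere on $\mathcal N$ and that, for some $D>0$,

$$
\operatorname{dom}\varphi(\cdot,\xi)\subset B=B_1\times\cdots\times B_N\ \ \forall\xi,\quad\text{with } B_k\subset\mathbb R^{n_k}\text{ compact convex and }\operatorname{diam}B\le D.\tag{2.4}
$$

In particular (2.2) has a solution.

**Progressive hedging algorithm, self-adjusting version.** *Choose $r>0$, a policy $z^0\in\mathcal N$ with values in $B$, and $w^0\in\mathcal M$. Put $r^0(\xi)=\max\{r,|w^0(\xi)|/(2D)\}$. For $\nu=0,1,\dots$, carry out the following steps.*

(a) *For each scenario find*

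$$
\hat z^\nu(\xi)=\operatorname*{argmin}_{z}\Big\{\varphi(z,\xi)+w^\nu(\xi)\cdot z+\frac{r^\nu(\xi)}2|z-z^\nu(\xi)|^2\Big\}.\tag{2.5}
$$

(b) *Average with the penalties as weights, and update the multipliers:*

$$
z_k^{\nu+1}=\frac{E_k[r^\nu\hat z_k^\nu]}{E_k[r^\nu]}\quad(k=1,\dots,N),\qquad w^{\nu+1}=w^\nu+r^\nu(\hat z^\nu-z^{\nu+1}).\tag{2.6}
$$

(c) *Raise the penalties that have been outgrown:*

$$
r^{\nu+1}(\xi)=\max\Big\{r^\nu(\xi),\ \frac{|w^{\nu+1}(\xi)|}{2D}\Big\}.\tag{2.7}
$$

With $r^\nu\equiv r$ and step (c) omitted, this is the algorithm of [18]. Our estimates concern the averages

$$
\bar z^\nu=\frac1\nu\sum_{j=1}^{\nu}z^j,\qquad \check z^\nu=\frac1\nu\sum_{j=0}^{\nu-1}\hat z^j\qquad(\nu\ge1).\tag{2.8}
$$

The first is nonanticipative, and the second satisfies the scenario constraints.

**Theorem 1** *Under the assumptions of this section, the following hold.*

(i) *For all $\nu\ge1$ and all $z\in\mathcal N$ with $\Phi(z)<\infty$,*

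$$
\nu\,[\Phi(\check z^\nu)-\Phi(z)]+\tfrac32D^2E[r^\nu]\ \le\ 2D^2E[r^0]+\tfrac12E\big[|w^0|^2/r^0\big],\tag{2.9}
$$

*and in every scenario*

$$
\nu\,|\bar z^\nu-\check z^\nu|\ \le\ \frac{|w^0|}{r^0}+2D+\tfrac52D\log\frac{r^\nu}{r^0}.\tag{2.10}
$$

(ii) *One has $\bar z^\nu-\check z^\nu\to0$, and every cluster point of $\{\bar z^\nu\}$ solves (2.2).*

(iii) *If a saddle pair exists, the penalties stay bounded and $(z^\nu,w^\nu)$ converges to a saddle pair.*

**Proof** By (2.6), $z^{\nu+1}\in\mathcal N$ and $E_k[r^\nu(\hat z^\nu_k-z_k^{\nu+1})]=0$, so $w^\nu\in\mathcal M$ for all $\nu$. Each $z_k^{\nu+1}(\xi)$ is a convex combination of points of $B_k$. Hence $z^{\nu+1}$ has values in $B$, and $|\hat z^\nu-z^{\nu+1}|\le D$. Since $|w^\nu|\le2Dr^\nu$, we get $|w^{\nu+1}|\le3Dr^\nu$. Therefore

$$
r^\nu\le r^{\nu+1}\le\tfrac32r^\nu,\qquad |w^{\nu+1}|=2Dr^{\nu+1}\ \text{ wherever } r^{\nu+1}>r^\nu.\tag{2.11}
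$$

The optimality condition in (2.5), rewritten through (2.6), is

$$
-w^{\nu+1}-r^\nu(z^{\nu+1}-z^\nu)\in\partial\varphi(\hat z^\nu,\xi).\tag{2.12}
$$

Take $z\in\mathcal N$ with $\Phi(z)<\infty$, and any $v\in\mathcal L$. Apply the subgradient inequality with $\hat z^\nu-z$ split as $(\hat z^\nu-z^{\nu+1})+(z^{\nu+1}-z)$. Two of the four resulting terms vanish by orthogonality:

$$
\langle w^{\nu+1},z^{\nu+1}-z\rangle=0,\qquad \langle r^\nu(z^{\nu+1}-z^\nu),\hat z^\nu-z^{\nu+1}\rangle=\langle z^{\nu+1}-z^\nu,w^{\nu+1}-w^\nu\rangle=0.
$$

Since $\hat z^\nu-z^{\nu+1}=(w^{\nu+1}-w^\nu)/r^\nu$, what remains is

$$
\begin{aligned}
&\Phi(\hat z^\nu)-\Phi(z)+\langle v,\hat z^\nu-z^{\nu+1}\rangle\\
&\qquad\le-E\Big[r^\nu(z^{\nu+1}-z)\cdot(z^{\nu+1}-z^\nu)+\frac{(w^{\nu+1}-v)\cdot(w^{\nu+1}-w^\nu)}{r^\nu}\Big].
\end{aligned}
$$

Introduce

$$
V^\nu=\tfrac12E\Big[r^\nu|z^\nu-z|^2+\frac{|w^\nu-v|^2}{r^\nu}\Big],\qquad \sigma^\nu=\tfrac12E\Big[r^\nu|z^{\nu+1}-z^\nu|^2+\frac{|w^{\nu+1}-w^\nu|^2}{r^\nu}\Big].
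$$

Use the identity $-2(a'-c)\cdot(a'-a)=|a-c|^2-|a'-c|^2-|a'-a|^2$. Then change $r^\nu$ to $r^{\nu+1}$ in the terms belonging to $V^{\nu+1}$, noting that $|z^{\nu+1}-z|\le D$. This gives

$$
\begin{aligned}
&\Phi(\hat z^\nu)-\Phi(z)+\langle v,\hat z^\nu-z^{\nu+1}\rangle+\sigma^\nu\\
&\qquad\le V^\nu-V^{\nu+1}+\tfrac12E\Big[(r^{\nu+1}-r^\nu)\Big(D^2-\frac{|w^{\nu+1}-v|^2}{r^\nu r^{\nu+1}}\Big)\Big].
\end{aligned}\tag{2.13}
$$

For (i), take $v=0$. By (2.11), the fraction in (2.13) is at least $4D^2$ wherever the penalty rises. The last term is thus at most $-\frac32D^2E[r^{\nu+1}-r^\nu]$. Summing over the iterations, with the convexity of $\Phi$ and the bound $V^0\le\frac12D^2E[r^0]+\frac12E[|w^0|^2/r^0]$, we obtain (2.9).

Next, summation by parts gives

$$
\nu(\check z^\nu-\bar z^\nu)=\sum_{j<\nu}\frac{w^{j+1}-w^j}{r^j}=\frac{w^\nu}{r^\nu}-\frac{w^0}{r^0}+\sum_{j<\nu}w^{j+1}\Big(\frac1{r^j}-\frac1{r^{j+1}}\Big).
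$$

By (2.11), the $j$th term of the last sum has norm $2D(t-1)$, where $t=r^{j+1}/r^j\in[1,\frac32]$. On that interval $t-1\le\frac54\log t$, because this holds at both ends and the logarithm is concave. The logarithms telescope, and (2.10) follows.

For (ii), $\Phi$ is bounded below on $\mathcal L$ by (2.4), so (2.9) gives $r^\nu(\xi)=O(\nu)$ for each $\xi$. Then $\bar z^\nu-\check z^\nu\to0$ by (2.10). A cluster point of $\{\bar z^\nu\}$ lies in $\mathcal N$ and is also a cluster point of $\{\check z^\nu\}$. It is optimal by (2.9) and lower semicontinuity.

For (iii), let $(z^*,w^*)$ be a saddle pair. Then

$$
\Phi(\check z^\nu)-\Phi(z^*)\ge-\langle w^*,\check z^\nu-z^*\rangle=-\langle w^*,\check z^\nu-\bar z^\nu\rangle .
$$

Combined with (2.9) and (2.10), this shows that $E[r^\nu]\le c_1+c_2\max_\xi\log(r^\nu(\xi)/r^0(\xi))$ for constants $c_1,c_2$. Since $\Xi$ is finite, the penalties are bounded. They therefore increase to finite limits, and $\{w^\nu\}$ is bounded too.

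Now take $(z,v)=(z^*,w^*)$ in (2.13). The first three terms on the left have a nonnegative sum, so

$$
V^{\nu+1}+\sigma^\nu\le V^\nu+\tfrac12D^2E[r^{\nu+1}-r^\nu].
$$

The last term is summable. Hence $\sigma^\nu\to0$, and $V^\nu$ converges for every choice of saddle pair. From $\sigma^\nu\to0$ we have $z^{\nu+1}-z^\nu\to0$, $w^{\nu+1}-w^\nu\to0$ and $\hat z^\nu-z^\nu\to0$. By (2.12) and the closedness of the subdifferential graphs, any cluster point of $\{(z^\nu,w^\nu)\}$ is a saddle pair. With that pair as $(z^*,w^*)$, the convergent sequence $V^\nu$ tends to $0$ along a subsequence, and so it tends to $0$. □

The important feature of (i) is that the penalties appear with a favorable sign in (2.9), while they cost only a logarithm in (2.10). The next section sets one against the other.

## 3 Adapting to small buffered probabilities of exceedance

Let $C(\xi)\subset\mathbb R^n$ be nonempty closed convex sets and $f(\cdot,\xi)$ finite convex functions on $\mathbb R^n$, where $n=n_1+\cdots+n_N$. Write $\mathcal C$ for the set of policies with $x(\xi)\in C(\xi)$ for all $\xi$, and $X_f(x)$ for the random variable $\xi\mapsto f(x(\xi),\xi)$. The problem of [17] is to

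$$
\text{minimize }\ \mathrm{bPOE}_\tau(X_f(x))\ \text{ over } x\in\mathcal C\cap\mathcal N.\tag{3.1}
$$

Its optimal value will be denoted by $\beta(\tau)$, or simply $\beta$.

Two facts about bPOE are needed. The first is the formula from [12] and [10, Proposition 2.2]:

$$
\mathrm{bPOE}_\tau(X)=\min_{\lambda\ge0}E\big[\max\{0,1+\lambda(X-\tau)\}\big]\quad\text{if }\tau\ne\max X.\tag{3.2}
$$

When $\tau=\max X$, the left side is $0$ and "$\le$" still holds. The formula shows that a positive bPOE value is at least $\pi_{\min}$. The second fact is that

$$
\exists\,q:\Xi\to[0,1]\ \text{ with }\ E[q]=\mathrm{bPOE}_\tau(X),\quad E[q(X-\tau)]\ge0.\tag{3.3}
$$

In the three cases of (1.1), take respectively $q\equiv0$, the weight function of the tail that defines $\mathrm{CVaR}_{1-b}(X)$, and $q\equiv1$.

Following [17], we pass to $z=(\lambda,y)$ with $y=\lambda x$ and count $\lambda$ as part of the first stage. Let $\widetilde{\mathcal L},\widetilde{\mathcal N},\widetilde{\mathcal M}$ be the corresponding spaces of extended policies. Define

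$$
g(\lambda,y,\xi)=\begin{cases}\lambda[f(y/\lambda,\xi)-\tau]&\text{if }\lambda>0,\ y/\lambda\in C(\xi),\\ (f(\cdot,\xi)+\delta_{C(\xi)})0^+(y)&\text{if }\lambda=0,\\ \infty&\text{otherwise,}\end{cases}\tag{3.4}
$$

where $\delta$ denotes an indicator and $0^+$ marks a recession function. Then $g(\cdot,\xi)$ is lower semicontinuous, proper, convex and positively homogeneous [13, Corollary 8.5.2]. With $h=\max\{0,1+g\}$, the substitute problem is to

$$
\text{minimize }\ H(z)=E[h(z(\xi),\xi)]\ \text{ over } z\in\widetilde{\mathcal N}.\tag{3.5}
$$

For the convergence theorem we assume that

$$
\{x\in C(\xi)\mid f(x,\xi)\le a\}\text{ is bounded for all }\xi\in\Xi,\ a\in\mathbb R,\tag{3.6}
$$

$$
\text{no }x\in\mathcal C\cap\mathcal N\text{ has }\max X_f(x)\le\tau,\quad\text{but some }x\in\mathcal C\cap\mathcal N\text{ has }E[X_f(x)]<\tau.\tag{3.7}
$$

Condition (3.7) says that $0<\beta<1$. The next statement is in essence [17, Theorem 1]. We prove it because our hypotheses differ slightly and its last assertion will be needed.

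**Problem Reformulation** *Under (3.6) and (3.7), problem (3.5) has a solution, and its optimal value is $\beta$. Every solution $(\lambda,y)$ has $\lambda>0$, and $y/\lambda$ solves (3.1). Moreover, the following set is bounded:*

$$
Z=\big\{z\in\widetilde{\mathcal N}\ \big|\ \exists\,z'\in\widetilde{\mathcal L}\text{ with }H(z')\le3,\ \max\nolimits_\xi|z(\xi)-z'(\xi)|\le1\big\}.
$$

**Proof** By (3.6) and [13, Theorems 8.4 and 8.7], $g(0,y,\xi)>0$ for $y\ne0$. Suppose $Z$ contains a sequence $z^i$ with norms $t_i\to\infty$, and let $z'^i$ be the companion policies. Along a subsequence, $z'^i/t_i$ tends to some $d=(\lambda,y)\in\widetilde{\mathcal N}$ of norm $1$. Since $h\ge0$, we have $g(z'^i(\xi),\xi)\le3/\pi(\xi)$. Homogeneity and lower semicontinuity then give $g(d(\xi),\xi)\le0$ for all $\xi$. If $\lambda>0$, the policy $y/\lambda$ contradicts (3.7). If $\lambda=0$, then $y=0$, which is also impossible. Thus $Z$ is bounded. Because $H(0)=1$, the minimum in (3.5) is attained.

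For $x\in\mathcal C\cap\mathcal N$, (3.2) and (3.7) give $\mathrm{bPOE}_\tau(X_f(x))=\min_{\lambda\ge0}H(\lambda,\lambda x)$. So the minimum in (3.5) is at most $\beta<1$. Any $(\lambda,y)\in\widetilde{\mathcal N}$ with $H(\lambda,y)<1$ has $\lambda>0$, because $g(0,\cdot,\xi)\ge0$. Then $y/\lambda\in\mathcal C\cap\mathcal N$ and $\beta\le\mathrm{bPOE}_\tau(X_f(y/\lambda))\le H(\lambda,y)$. The remaining assertions follow. □

To put (3.5) in the format of Sect. 2, fix $R_k>0$ with $\sum_kR_k^2=1$. For a *cap* $\Lambda>0$, set

$$
B_\Lambda=\{(\lambda,y)\mid0\le\lambda\le\Lambda,\ |y_k|\le\Lambda R_k\ \forall k\},\qquad D=\operatorname{diam}B_\Lambda=\sqrt5\,\Lambda.\tag{3.8}
$$

The *capped problem* is (2.2) with $\varphi=h+\delta_{B_\Lambda}$. It always has the feasible point $z=0$.

**Progressive hedging algorithm, self-adjusting bPOE version.** *Choose $p\in(0,1]$, $\Lambda>0$, a policy $z^0\in\widetilde{\mathcal N}$ with values in $B_\Lambda$, and $w^0\in\widetilde{\mathcal M}$.*

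(a) *Run the iterations (2.5)–(2.7) on the capped problem with $r=p/D^2$, keeping the averages $\bar z^\nu=(\bar\lambda^\nu,\bar y^\nu)$ and $\check z^\nu$.*

(b) *If at some point $\max_\xi|\bar z^\nu(\xi)-\check z^\nu(\xi)|\le1$ while $\bar z^\nu(\xi)\notin B_{\Lambda/2}$ for some $\xi$, double $\Lambda$. Then begin a new run of* (a), *with $\nu$ reset to $0$, from the current $\bar z^\nu$ and $w^0=0$.*

**Theorem 2** *Under (3.6) and (3.7), for any choice of parameters and starting point, there are only finitely many runs. In the last run, the following hold.*

(i) *Eventually $\bar\lambda^\nu>0$, and the distance from $\bar y^\nu/\bar\lambda^\nu$ to the solution set of (3.1) tends to $0$.*

(ii) *If (3.5) has a saddle pair, then $(z^\nu,w^\nu)$ converges to a particular saddle pair $((\lambda,y),w)$ of (3.5). Here $\lambda>0$, and $y/\lambda$ solves (3.1).*

**Proof** In every run after the first, $w^0=0$, and (2.9) with $z=0$ gives $H(\check z^\nu)\le1+2p/\nu\le3$. Whenever the first condition in (b) holds, we therefore have $\bar z^\nu\in Z$ and $\bar\lambda^\nu\ge0$. Since $Z$ is bounded, the second condition can't also hold once $\Lambda$ is large enough. So there is a last run.

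In that run the first condition in (b) holds for all large $\nu$, by Theorem 1(ii). Hence $\bar z^\nu$ eventually has its values in $B_{\Lambda/2}$. Any cluster point $z^*$ does too, and it solves the capped problem. If $z\in\widetilde{\mathcal L}$ has $H(z)<\infty$, its $\lambda$-component is nonnegative, and so

$$
z^*+t(z-z^*)\ \text{ has values in }B_\Lambda\text{ for all small }t>0.\tag{3.9}
$$

Applying this with $z\in\widetilde{\mathcal N}$, we see by convexity that $z^*$ solves (3.5). The sequence $\{\bar z^\nu\}$ is bounded, so (i) follows from the Problem Reformulation.

If (3.5) has a saddle pair, its multiplier forms one with $z^*$, and that is a saddle pair for the capped problem as well. By Theorem 1(iii), $(z^\nu,w^\nu)$ converges to a saddle pair of the capped problem. The primal limit is also the limit of $\bar z^\nu$, so it satisfies (3.9). It therefore minimizes $H+\langle w,\cdot\rangle$ on all of $\widetilde{\mathcal L}$, where $w$ is the dual limit. This proves (ii). □

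**Remark** The assumption in [17, Theorem 2] that $0\notin C(\xi)$ for some $\xi$ has been dropped. In two other places we have spelled out conditions that the theorem in [17] needs as well.

First, [17, (3.5)] asks only for a feasible cost below $\tau$ in some scenario. This is meant to ensure $\beta<1$, but it does not. With $\tau=0$, the single decision $x=1$, and equally likely costs $-1$ and $3$, the only minimizer has $\lambda=0$.

Second, convergence of the multipliers requires a saddle pair, as noted in [17, Sect. 2], and the other assumptions don't supply one. Take $N=1$, $\tau=0$, and two scenarios with probabilities $\frac14,\frac34$. Let their constraint sets be the unit discs centered at $(1,1)$ and $(-1,1)$, and their costs the second coordinate of $x$ and the constant $-1$. The solution is $\lambda=1$, $y=(0,1)$, where both discs have horizontal normals. By (2.3), the last components of the multipliers would be $-1$ and $0$, contradicting $E[w]=0$. Part (i) of Theorem 2 still covers this example.

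We turn now to the speed of a run with $\Lambda$ held fixed. Assumption (3.7) is no longer needed. We suppose instead that the constraint sets are bounded and that the units of $x$ have been chosen so that, for constants $L$ and $M>0$,

$$
|x_k|\le R_k\ \ \forall k,\qquad|f(x,\xi)-\tau|\le M,\qquad|f(x,\xi)-f(x',\xi)|\le L|x-x'|\tag{3.10}
$$

for all $\xi$ and all $x,x'\in C(\xi)$. Averaging can destroy feasibility, so we also suppose that a *restoration mapping* $\Pi:\mathcal N\to\mathcal C\cap\mathcal N$ is available with

$$
|(\Pi x)(\xi)-x'|\le\kappa\,|x(\xi)-x'|\quad\text{for all }x\in\mathcal N,\ \xi\in\Xi,\ x'\in C(\xi).\tag{3.11}
$$

It is used only to produce the output and plays no part in the iterations.

**Example: relatively complete recourse.** Suppose $x\in C(\xi)$ means that $x_k\in C_k(x_1,\dots,x_{k-1};\xi_1,\dots,\xi_{k-1})$ for each $k$. Suppose that, over admissible earlier decisions, these sets are nonempty, closed, convex and $\gamma$-Lipschitz in the Hausdorff distance. Define $u=\Pi x$ stage by stage, by projecting $x_k(\xi)$ onto the set $C_k$ determined by $u_1(\xi),\dots,u_{k-1}(\xi)$. Then $u\in\mathcal C\cap\mathcal N$. Projections are nonexpansive, so

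$$
|u_k-x'_k|\le|x_k-x_k'|+\gamma\,|(u_1,\dots,u_{k-1})-(x'_1,\dots,x'_{k-1})|.
$$

Induction on $k$ gives (3.11) with $\kappa=(1+\gamma)^{N-1}$. In particular, $\kappa=1$ when the sets $C_k$ don't depend on earlier decisions.

Under (3.10), the domain of $g(\cdot,\xi)$ consists of the pairs $(\lambda,\lambda x)$ with $\lambda\ge0$ and $x\in C(\xi)$. The cap only imposes $\lambda\le\Lambda$, and the capped optimal value is

$$
\beta_\Lambda=\min\big\{E[\max\{0,1+\lambda(X_f(x)-\tau)\}]\ \big|\ 0\le\lambda\le\Lambda,\ x\in\mathcal C\cap\mathcal N\big\}.\tag{3.12}
$$

Thus $\beta_\Lambda=\beta$ as soon as (3.5) has a solution with value $\beta$ and $\lambda\le\Lambda$. Under (3.7) this is so for all large $\Lambda$. As output we take

$$
x^\nu=\Pi(\bar y^\nu/\bar\lambda^\nu)\ \ \ (\text{or }\Pi(0)\text{ if }\bar\lambda^\nu=0),\qquad \ell^\nu=H(\check z^\nu)+\frac{3D^2E[r^\nu]-4p}{2\nu}.\tag{3.13}
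$$

**Theorem 3** *Assume (3.10) and (3.11). Fix $\Lambda>0$ and $p\in(0,1]$, and put*

$$
G=\sqrt2\,\kappa L+M,\qquad A=6\Lambda G\log(1+4\Lambda G/p).
$$

*Run step* (a) *of the bPOE version with this fixed cap, from $w^0=0$ and any $z^0\in\widetilde{\mathcal N}$ with values in $B_\Lambda$. Then for every $\nu>A$, the feasible policy $x^\nu$ satisfies*

$$
\mathrm{bPOE}_\tau(X_f(x^\nu))\le\frac{\nu\ell^\nu+2p}{\nu-A},\qquad\text{where}\quad \ell^\nu\le\beta_\Lambda,\quad\beta(\tau)\le\beta_\Lambda\le\beta(\tau-1/\Lambda).\tag{3.14}
$$

*In particular, the following hold.*

(i) *If $p\le\beta_\Lambda$ and $\varepsilon>0$, then $\mathrm{bPOE}_\tau(X_f(x^\nu))\le(1+\varepsilon)\beta_\Lambda$ for all $\nu\ge A+(A+2)/\varepsilon$.*

(ii) *If some feasible policy has cost at most $\tau-1/\Lambda$ in every scenario, and $p\le\pi_{\min}$, then $\mathrm{bPOE}_\tau(X_f(x^\nu))=0$ for all $\nu>A+2$.*

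**Proof** Here $r^0\equiv p/D^2$. Put $\rho=r^\nu/r^0$ and $e=|\bar z^\nu-\check z^\nu|$, both functions of $\xi$. Taking $z$ in (2.9) to solve the capped problem, and using (2.10), we have

$$
\ell^\nu=H(\check z^\nu)+\frac{3pE[\rho]-4p}{2\nu}\le\beta_\Lambda,\qquad \nu e\le D\big(2+\tfrac52\log\rho\big).\tag{3.15}
$$

We first compare costs scenario by scenario. Write $\check z^\nu(\xi)=(\lambda',\lambda'x')$ with $x'\in C(\xi)$, so that $|x'|\le1$. Then

$$
|\bar y^\nu-\bar\lambda^\nu x'|\le|\bar y^\nu-\lambda'x'|+|\bar\lambda^\nu-\lambda'|\le\sqrt2\,e.
$$

By (3.11), $\bar\lambda^\nu|x^\nu-x'|\le\sqrt2\,\kappa e$, and this holds trivially if $\bar\lambda^\nu=0$. Hence by (3.10),

$$
\bar\lambda^\nu[f(x^\nu(\xi),\xi)-\tau]\le\lambda'[f(x',\xi)-\tau]+Ge(\xi)=g(\check z^\nu(\xi),\xi)+Ge(\xi).\tag{3.16}
$$

Let $b=\mathrm{bPOE}_\tau(X_f(x^\nu))$, and take $q$ as in (3.3) for $X=X_f(x^\nu)$. Since $0\le q\le1$, we have $q(1+g)\le h$, and therefore

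$$
b\le E\big[q\big(1+\bar\lambda^\nu(X_f(x^\nu)-\tau)\big)\big]\le H(\check z^\nu)+G\,E[qe].\tag{3.17}
$$

The error $e$ is thus counted only on a tail of probability $b$. To estimate it, apply the inequality $\log\rho\le\log s+\rho/s-1$ with $s=5GD/(3p)$ in (3.15). Using $E[q]=b$ and $q\le1$, we get

$$
\nu G\,E[qe]\le GDb\big(\tfrac52\log s-\tfrac12\big)+\tfrac32pE[\rho]\le Ab+\tfrac32pE[\rho].\tag{3.18}
$$

The last step holds because $\frac52GD\le6\Lambda G$ and $s\le4\Lambda G/p$. The term $\frac32pE[\rho]$ is exactly the one built into $\nu\ell^\nu$. So (3.17) and (3.18) combine to give $\nu b\le\nu\ell^\nu+2p+Ab$, which is the first inequality in (3.14).

The inequality $\beta(\tau)\le\beta_\Lambda$ comes from (3.2). For the last one, let $X=X_f(x)$ with $x$ feasible, and put $\tau'=\tau-1/\Lambda$. If $\max X\le\tau'$, then $\lambda=\Lambda$ in (3.12) shows that $\beta_\Lambda=0$. Otherwise let $\mu$ attain the minimum in (3.2) for the threshold $\tau'$. With $\lambda=\mu/(1+\mu/\Lambda)\le\Lambda$, we have

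$$
1+\mu(X-\tau')=(1+\mu/\Lambda)\,[1+\lambda(X-\tau)].
$$

Hence $\beta_\Lambda\le\mathrm{bPOE}_{\tau'}(X)$ in both cases, and (3.14) is proved.

In (i), (3.14) gives $b\le\beta_\Lambda\,[1+(A+2)/(\nu-A)]$. In (ii), $\beta_\Lambda=0$, so $b\le2p/(\nu-A)<\pi_{\min}$, and this forces $b=0$. □

Neither parameter has to be known accurately. An underestimate $p$ of $\beta$ costs only in the logarithm, and $p=\pi_{\min}$ is valid whenever $\beta>0$. A cap that is too small still gives a guarantee, relative to the threshold $\tau-1/\Lambda$. In either case, $\ell^\nu$ is a computable lower bound on $\beta_\Lambda$ against which $x^\nu$ can be checked.

We have not bounded the final cap produced by test (b), but for a given $\varepsilon$ a schedule can be used instead. Run with $\Lambda=1/G,\,2/G,\,4/G,\dots$, each time for the number of iterations in (i), and keep the best policy. Those numbers grow geometrically. If (3.7) holds and $p\le\beta$, relative accuracy $\varepsilon$ is therefore reached after a total number of iterations within a constant factor of (1.2), evaluated at $\Lambda=\max\{1/G,\lambda^*\}$ for an optimal $\lambda^*$.

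**Remark** Strict feasibility can take the place of relatively complete recourse. Suppose some $x^\circ\in\mathcal N$ has the ball of radius $\delta>0$ around $x^\circ(\xi)$ inside $C(\xi)$ for every $\xi$. For $x\in\mathcal N$, put

$$
d=\max_\xi\operatorname{dist}(x(\xi),C(\xi)),\qquad t=\frac d{d+\delta},\qquad \Pi x=(1-t)x+tx^\circ.
$$

This policy is feasible. Indeed, if $d>0$ and $u$ is the point of $C(\xi)$ nearest to $x(\xi)$, then $(\Pi x)(\xi)=(1-t)u+t[x^\circ(\xi)+(\delta/d)(x(\xi)-u)]$. For any $x'\in\mathcal C$, we have $|\Pi x-x'|\le(1-t)|x-x'|+2t$, and hence

$$
\max_\xi|\Pi x-x'|\le\kappa\max_\xi|x-x'|\quad\text{with }\kappa=1+2/\delta.
$$

Then (3.16) holds with $\max e$ in place of $e$. Since $\pi_{\min}\max\rho\le E[\rho]$, the argument for (3.18) goes through with $\max\rho$ and $s=5GD/(3p\pi_{\min})$. Theorem 3 thus holds without (3.11), provided that $p$ is replaced by $p\pi_{\min}$ in the definition of $A$.

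## 4 Lower bounds in the one-stage case

Both comparisons announced in Sect. 1 can be made with $N=1$, $\tau=0$, and a constraint set that is the same in all scenarios. Projection onto that set gives (3.11) with $\kappa=1$.

The first concerns the algorithm of [17], that is, (2.5)–(2.6) with $\varphi=h$ and $r^\nu\equiv r$. (We give the multiplier update for $\lambda$ the same sign as the one for $y$; the opposite sign in [17, (3.36)] is evidently a misprint.) For $0<\eta\le\frac14$, take two scenarios, labeled $0$ and $1$, with

$$
C=[\tfrac12,1],\qquad\pi(0)=1-\eta,\quad f(x,0)=-1,\qquad\pi(1)=\eta,\quad f(x,1)=3-2x.\tag{4.1}
$$

The minimum in (3.2) is attained at $\lambda=1$, and the bPOE value of $x$ is $\eta(4-2x)$. So $\beta=2\eta$, attained at $x=1$. All the assumptions of [17] are satisfied. Theorem 3 applies with $\Lambda=1$, $G<5$ and $p=\beta$, giving $A\le30\log(1+20/\beta)$.

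**Theorem 4** *Apply the algorithm of* [17] *to (4.1) from $z^0=0$, $w^0=0$, with any $r>0$. For $1\le\nu\le1/(5\sqrt\beta)$, the iterate $z^\nu=(\lambda^\nu,y^\nu)$ has $\lambda^\nu>0$, and $y^\nu/\lambda^\nu$ has bPOE value at least $\frac54\beta$. The same is true of every convex combination of these iterates.*

**Proof** Let $K=\{(\lambda,y)\mid\lambda/2\le y\le\lambda\}$. Then

$$
h(\cdot,0)=\max\{0,1-\lambda\}+\delta_K,\qquad h(\cdot,1)=1+3\lambda-2y+\delta_K .
$$

Let $J_0$ and $J_1$ be the proximal mappings of $h(\cdot,0)/r$ and $h(\cdot,1)/r$. The mappings $J_0$, $J_1$ and $I-J_1$ are nonexpansive. The last two vanish at $0$, because $0$ minimizes $h(\cdot,1)$.

Let $a=(1,\frac12)$ and $t\in[0,1]$. In the minimization that defines $J_0(ta)$, points with $\lambda<t$ are worse than $ta$, and for $\lambda\ge t$ the best choice is $y=\lambda/2$. It follows that $J_0(ta)=\min\{1,t+4/(5r)\}\,a$. Thus the points

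$$
\zeta^j=t_ja,\qquad t_j=\min\{1,4j/(5r)\},
$$

satisfy $\zeta^{j+1}=J_0(\zeta^j)$. We will show that the iterates stay near them.

Put $s^j=z^j-w^j(1)/r$. Because $E[w^j]=0$, the algorithm reads

$$
\begin{aligned}
z^{j+1}&=(1-\eta)J_0\Big(z^j+\frac\eta{1-\eta}(z^j-s^j)\Big)+\eta J_1(s^j),\\
s^{j+1}&=2z^{j+1}-z^j+(I-J_1)(s^j).
\end{aligned}\tag{4.2}
$$

Fix $\nu$ in the stated range, so that $6\eta\nu^2\le0.12$, and let $m=|\zeta^\nu|$. We claim that

$$
|z^j-\zeta^j|\le6\eta j^2m,\qquad|s^j|\le6jm\qquad\text{for }0\le j\le\nu.\tag{4.3}
$$

This is true for $j=0$. If it holds for some $j<\nu$, then $|z^j|\le2m$, and (4.2) gives

$$
\begin{aligned}
|z^{j+1}-\zeta^{j+1}|&\le|z^j-\zeta^j|+\eta\big(|z^j-s^j|+|s^j|+m\big)\\
&\le\eta m(6j^2+12j+3)\le6\eta(j+1)^2m .
\end{aligned}
$$

Hence $|z^{j+1}|\le2m$, and $|s^{j+1}|\le6m+|s^j|$ by (4.2). This proves (4.3).

In particular $|z^\nu-t_\nu a|\le0.12\,t_\nu|a|<0.14\,t_\nu$. Therefore $\lambda^\nu>0$ and

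$$
y^\nu-\tfrac34\lambda^\nu\le-\tfrac14t_\nu+\tfrac54(0.14)\,t_\nu<0 .
$$

Also $z^\nu\in K$. These properties pass to convex combinations. For $x\in[\frac12,\frac34]$, the bPOE value is at least $\frac52\eta=\frac54\beta$. □

The proof is unchanged if a cap $\Lambda\ge1$ is imposed. The improvement from $\beta^{-1/2}$ to $\log(1/\beta)$ is therefore due to the penalty rule.

The second comparison is with a whole class of methods. Call a method *of linear-span type* if, in each round, it solves one problem for each scenario of the form

$$
\text{minimize }\ h(z,\xi)+\tfrac r2|z-z'|^2,\tag{4.4}
$$

possibly with a cap. The penalty $r>0$ and the center $z'$ may vary freely with the round and the scenario. The only restriction is that the $y$-part of $z'$, and the decision finally returned, must lie in the linear span of the $y$-parts of the solutions from completed rounds. Started at the origin, the algorithm of [17] is of this type, and so is ours when $C$ is the unit ball. The construction below adapts the chain of [11], split between two functions as in [1,22].

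**Theorem 5** *For any $\Lambda\ge1$, any integer $\nu\ge1$, and any $\beta\in(0,4/(4+\Lambda)]$, there is a three-scenario problem on the unit ball of $\mathbb R^{\nu+1}$ with the following properties. It satisfies the assumptions of Theorem 3 with $G\le6$, and its optimal value is $\beta=\beta_\Lambda$. Every feasible decision returned after $\nu$ rounds by a method of linear-span type has bPOE value at least*

$$
\Big(1+\frac{\Lambda}{4(\nu+1)}\Big)\beta .
$$

**Proof** Let $n=\nu+1$ and $\eta=\beta/4$, and let subscripts now denote coordinates. With the convention $x_0=n^{-1/2}$, put $d_i=x_i-x_{i-1}$ for $i=1,\dots,n$, and

$$
\psi_1(x)=\Big(\sum_{i\text{ odd}}d_i^2\Big)^{1/2},\qquad\psi_2(x)=\Big(\sum_{i\text{ even}}d_i^2\Big)^{1/2}.
$$

Scenario $0$ has probability $1-2\eta$ and cost $-1/\Lambda$. Scenarios $1$ and $2$ each have probability $\eta$, with costs $1/\Lambda+\psi_1$ and $1/\Lambda+\psi_2$. Then (3.10) holds with $L=\sqrt2$ and $M=4$.

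The expectation in (3.2) is affine in $\lambda$ on $[0,\Lambda]$ and increasing beyond. So the bPOE value of $x$ is

$$
\min\{1,\ \eta\,(4+\Lambda\psi_1(x)+\Lambda\psi_2(x))\}.
$$

Its minimum is $\beta$, attained with $\lambda=\Lambda$ when all $x_i=n^{-1/2}$. If $x_n=0$, then $\sum_id_i=-n^{-1/2}$, and

$$
\psi_1(x)+\psi_2(x)\ge\Big(\sum_id_i^2\Big)^{1/2}\ge\frac1n .
$$

Since $\eta(4+\Lambda/n)\le1$, every such $x$ obeys the claimed bound.

It remains to show that the $y$-parts found in the first $j$ rounds vanish beyond coordinate $j$. This is vacuous for $j=0$. Suppose it holds for $j$, and consider a subproblem in the next round. Choose $j'\in\{j,j+1\}$ to be odd in scenario $1$, even in scenario $2$, and arbitrary in scenario $0$. The cost in that scenario doesn't involve $d_{j'+1}$. Reversing the signs of all coordinates of $y$ beyond $j'$ therefore leaves $h(\cdot,\xi)$, the cap and the center unchanged. The solution of (4.4) is unique, so those coordinates of it vanish. This completes the induction, and after $\nu$ rounds the returned decision has $x_n=0$. □

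Thus the count in Theorem 3, with $p$ comparable to $\beta$, is within a factor of order $\log(2\Lambda/\beta)$ of the best possible in this class. Whether that factor can be removed in the multistage case is left open.
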